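\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{assumption}{Assumption}
\newtheorem*{SPM}{Assumption SPM}
\newtheorem*{SBM}{Assumption SBM}
\newtheorem*{IA}{Assumption IA}
\newtheorem*{CO}{Assumption CO}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{Complementarity and Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Supermodularity, shape restrictions, unknown interference, minimax risk, program evaluation}

\begin{abstract}
This paper shows that complementarity can take the place of the no--interference assumption in the estimation of direct treatment effects. Outcomes are bounded, treatments lie in a finite lattice, and spillovers may travel through an unknown network of any density. Responses are assumed to be \textit{supermodular}, or else \textit{submodular}, in the treatments of others. The target is the average effect of a person's own treatment, with everyone else held at their realized treatments. I prove that every nonnegative submodular system of responses is an average of \textit{recursive} systems whose outcomes are at most three times as large. Under independent assignment, this gives Chernoff's inequality with its exponent divided by three, the best constant valid on all lattices. For a binary treatment, the minimax mean squared error over all designs and estimators is asymptotically exactly three times its value without interference. The root--$n$ rate persists under complete randomization. Under every known assignment mechanism with conditional overlap, the effect can be estimated at the rate $n^{-1/3}$, and for some such mechanisms no faster rate is possible.
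\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Treatments given to one person often affect others. Information spreads, firms compete, and neighbors imitate each other. Program evaluation usually deals with this by assuming that such interference is absent, that it is sparse, or that it follows an observed network. Economic theory rarely says who affects whom. It more often says whether treatments reinforce or crowd out one another. This paper asks whether qualitative information of this second kind is enough to learn treatment effects from a single experiment.

The starting point is \citet{twinam}, who introduced supermodular and submodular treatment response as identifying assumptions. He ruled out interference, obtained bounds, and observed that larger treatment spaces tend to give less precise conclusions. Interference is the extreme case of a large treatment space. Each of $n$ people responds to the treatments of all $n$, and only one of exponentially many treatment profiles is ever observed. I show that when outcomes are bounded and treatments are independently randomized, either of Twinam's restrictions identifies the average direct effect at the realized profile. The precision is that of an experiment without interference, up to a universal constant.

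The reason is structural. Call a system of responses \textit{recursive} if people can be ordered so that nobody is affected by the treatment of anyone who comes later. Recursive interference is harmless, because estimation errors then form a martingale. Proposition \ref{mixture} shows that a nonnegative submodular system is always an average of recursive systems, each at most three times as large as the original. This is an exact identity. It holds for every population size and every finite lattice, and it does not involve the assignment mechanism. Supermodular systems are covered by reversing the outcome scale.

The identity gives finite--sample Chernoff and Hoeffding inequalities under independent assignment (propositions \ref{chernoff} and \ref{hoeffding}). For a binary treatment and outcomes in $[0,1]$, I also determine the exact cost of supermodular or submodular interference. The minimax mean squared error over all designs and estimators is $(3+o(1))/n$, against $(1+o(1))/n$ without interference, and it is attained by fair coins and a standard estimator (proposition \ref{minimax}). With fair coins, the usual worst--case normal interval is asymptotically valid once it is widened by $\sqrt3$, and no smaller factor suffices (proposition \ref{normal}).

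For example, suppose that some farmers are randomly given advice, which then spreads along unobserved links. One well--connected farmer may reach the entire sample, so that every pair of outcomes is dependent. However, hearing the advice from a second source adds nothing, so responses are submodular. The confidence intervals below apply to this experiment without any network data.

While most of the paper concerns independent assignment, the identity also applies when treatments are dependent. Differences in means are root--$n$ consistent under complete randomization with fixed treatment shares (proposition \ref{complete}), a design under which monotonicity alone does not give identification. The direct effect is also identified under every known assignment mechanism whose conditional treatment probabilities are bounded away from zero. The worst--case rate over such mechanisms is exactly $n^{-1/3}$ (proposition \ref{overlap}).

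The literature on interference is large. The closest study is \citet{savje}, who define the effect considered here and estimate its expectation over the design. Their root--$n$ results require the average number of people who share a source of interference with a given person to stay bounded. That number can equal $n$ here. \citet{leung}, \citet{liwager} and \citet{bhattacharya} allow richer interference by imposing, respectively, decay along an observed network, a random graph model with smooth anonymous responses, and a graphical model for outcomes. \citet{manski13}, \citet{lazzati} and \citet{choi17} use monotonicity under interference to obtain bounds, while \citet{choi22} avoids restrictions by studying contrasts of attributable effects. \citet{kandiros} and \citet{karwa} develop minimax theory for a known network or exposure mapping, and \citet{sudijono} and \citet{hull} solve the minimax problem without interference. On the technical side, lemma \ref{prefix} builds on the self--bounding property of submodular functions \citep{vondrak}. That property and a routine variance calculation would already give a mean squared error of order $1/n$ under fair coins. The recursive representation, the exponential inequalities, the exact constants and the results on dependent assignment need further arguments and are, to my knowledge, new. The sum of marginal contributions in lemma \ref{prefix} resembles the potential of \citet{hart}. Deducing concentration from an average of simpler sums is a device of \citet{hoeffding}, which \citet{janson} applied to dependency graphs.

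\section{Notation and Setup}\label{setup}

There are $n$ individuals, each of whom receives a treatment in a set $T$. A treatment profile is a vector $x\in T^n$. I write $x_A$ for its restriction to a set $A$ of individuals, $x_{-i}$ for the treatments of everyone except $i$, and $(t,x_{-i})$ for the profile in which $i$'s treatment is replaced by $t$. Individual $i$ has a response function $y_i$ defined on $T^n$. The following is maintained throughout:

\begin{assumption}
$T$ is a finite lattice, and $0\le y_i(x)\le 1$ for all $i$ and $x$.
\end{assumption}

Examples are $T=\{0,1\}$, a finite set of doses, and the factorial space $\{0,1\}^L$. Joins $\vee$ and meets $\wedge$ of profiles are taken person by person. Other known outcome bounds are handled by rescaling.

Response functions are fixed and unknown. The realized profile $z$ is random, and its distribution is called the design. The researcher observes $z$ and $y_1(z),\dots,y_n(z)$ once. The objects of interest are
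\begin{equation}\label{target}
\mu(t)=\frac1n\sum_{i=1}^n y_i(t,z_{-i})
\end{equation}
and the \textit{average direct effects} $\mu(t_1)-\mu(t_2)$. When $T=\{0,1\}$, I write $\tau=\mu(1)-\mu(0)$ and $\chi_i=2z_i-1$. Without interference, these effects are the usual sample average treatment effects. I call an effect \textit{identified} if it can be estimated consistently as $n\to\infty$, uniformly over the response functions allowed by the assumptions.

The direct effect depends on $z$; \citet{savje} call it the assignment--conditional effect. Its expectation over the design is not identified under the assumptions below. With fair coins, for instance, the supermodular responses $y_i(x)=x_1x_i$ and $y_i(x)=0$ produce the same data whenever $z_1=0$, although their expected effects differ by about one half.

\section{Shape Restrictions}\label{shape}

In this section, I introduce the shape restrictions and derive the representation on which the rest of the paper is based.

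Some restriction is needed. Let $T=\{0,1\}$, let $\epsilon$ be a fair random sign, and compare the responses $y_i(z)=(1+\epsilon\chi_i)/2$ with $y_i(z)=(1+\epsilon\prod_{j\ne i}\chi_j)/2$. The data have the same distribution under every design, yet $|\tau|=1$ in the first case and $\tau=0$ in the second. The monotonicity assumption of \citet{manski97} does not always help. If exactly $n_1$ people are treated, the increasing responses $y_i(x)=0$ and $y_i(x)=\one\{\sum_jx_j>n_1\}$ give the same data, while $\tau$ equals $0$ and $1-n_1/n$, respectively.

I apply the restrictions of \citet{twinam} to the treatments of other people:

\begin{SPM}[Supermodularity]
For every $i$ and $t\in T$, the function $f=y_i(t,\cdot)$ satisfies
\[
f(x)+f(x')\le f(x\vee x')+f(x\wedge x')\qquad\text{for all }x,x'\in T^{n-1}.
\]
\end{SPM}

\begin{SBM}[Submodularity]
For every $i$ and $t\in T$, the reverse inequality holds.
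\end{SBM}

Neither assumption restricts the effect of a person's own treatment, the heterogeneity of responses, or the number of people whom one treatment affects. The responses $y_i$ satisfy SPM exactly when the responses $1-y_i$ satisfy SBM, so it is enough to prove each result under one of them.

Several standard models with a binary treatment are covered, on any network, as long as outcomes stay within their bounds. The reduced form of a linear--in--means model is linear in $x$ and satisfies both assumptions. In a diffusion model, $y_i(x)=\max_{j\in C_i}x_j$, where $C_i$ is the set of people with a path of active links to $i$. This satisfies SBM, and \citet{kempe} show that the independent cascade and linear threshold models can be put in this form. Finally, consider a game with best responses $y_i=\phi_i(\alpha_ix_i+\sum_jg_{ij}y_j)$, where $\alpha_i,g_{ij}\ge0$ and $\phi_i$ is nonnegative, increasing and convex. Iterating best responses from zero preserves the property of being increasing and supermodular in $x$, so the least equilibrium satisfies SPM. The assumptions do exclude S--shaped responses, such as following the majority of one's neighbors.

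Let $\sigma$ denote an ordering of the individuals, and let $\E_\sigma$ denote the average over all $n!$ orderings. The main structural result is the following:

\begin{proposition}\label{mixture}
Assume that SBM holds. Then, for every ordering $\sigma$, there are functions $y_1^\sigma,\dots,y_n^\sigma$ on $T^n$ such that $y_i^\sigma$ depends only on the treatments of $i$ and of $i$'s predecessors in $\sigma$, and
\begin{equation}\label{representation}
\E_\sigma\left[y_i^\sigma(x)\right]=y_i(x),\qquad 0\le y_i^\sigma(x)\le 3y_i(x)\qquad\text{for all }i\text{ and }x.
\end{equation}
The constant $3$ cannot be lowered, even for $T=\{0,1\}$.
\end{proposition}

The proof constructs a bounded unbiased guess of a submodular function from a random subset of its arguments. The guess is the smallest value consistent with the revealed arguments, plus the contribution of each revealed argument to that value.

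\begin{lemma}\label{prefix}
Let $J$ be a finite set and let $f:T^J\to[0,\infty)$ be submodular. For $x\in T^J$ and $A\subseteq J$, define
\[
h_A(x)=\min\{f(s): s\in T^J,\ s_A=x_A\},\qquad
b_A(x)=h_A(x)+\sum_{j\in A}\left[h_A(x)-h_{A\setminus j}(x)\right].
\]
Then, both functions depend only on $x_A$, and
\begin{equation}\label{selfbound}
0\le\sum_{j\in A}\left[h_A(x)-h_{A\setminus j}(x)\right]\le 2h_A(x).
\end{equation}
In particular, $0\le b_A(x)\le 3f(x)$. If $|A|$ is uniform on $\{0,\dots,|J|\}$ and $A$ is uniform given its size, then $\E[b_A(x)]=f(x)$.
\end{lemma}

\begin{proof}[Proof of lemma \ref{prefix}]
Fix $x$. The first inequality in \eqref{selfbound} holds because $h_A(x)$ increases with $A$. For the second, write $A=\{1,\dots,k\}$ and $h=h_A(x)$. Let $s$ attain the minimum defining $h_A(x)$, and let $s^j$ attain the minimum defining $h_{A\setminus j}(x)$. Put $u^j=s^j\vee s$ and $d^j=s^j\wedge s$. Submodularity gives $f(u^j)+f(d^j)\le f(s^j)+h$, that is,
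\begin{equation}\label{updown}
h-h_{A\setminus j}(x)\le\left[h-f(u^j)\right]+\left[h-f(d^j)\right].
\end{equation}
Define $v^0=s$ and $v^j=v^{j-1}\vee u^j$. On $A$, both $u^j$ and $v^{j-1}$ are at least $x$. Moreover, $u^j$ equals $x$ on $A\setminus j$, and $v^{j-1}$ equals $x$ at $j$. Hence $v^{j-1}\wedge u^j$ equals $x$ on all of $A$, and so $f(v^{j-1}\wedge u^j)\ge h$. Submodularity now gives
\[
h-f(u^j)\le f(v^{j-1})-f(v^j).
\]
Summing over $j$ yields $\sum_j[h-f(u^j)]\le h-f(v^k)\le h$. Exchanging joins and meets yields $\sum_j[h-f(d^j)]\le h$. Together with \eqref{updown}, this proves \eqref{selfbound}. The bound on $b_A$ follows from $h\le f(x)$.

For the last claim, let $m=|J|$, let $H_k$ be the average of $h_A(x)$ over sets of size $k$, and put $H_{-1}=0$. The average of $b_A(x)$ over sets of size $k$ is $(k+1)H_k-kH_{k-1}$. The sum of these terms over $k=0,\dots,m$ is $(m+1)H_m=(m+1)f(x)$.
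\end{proof}

\begin{proof}[Proof of proposition \ref{mixture}]
Apply lemma \ref{prefix} to $f=y_i(t,\cdot)$, and set $y_i^\sigma(t,x_{-i})=b_A(x_{-i})$, where $A$ is the set of $i$'s predecessors in $\sigma$. Under a uniformly random ordering, $A$ has the distribution required by the lemma. This proves \eqref{representation}.

For sharpness, let $n=3$, and let $y_i$ equal one if the other two treatments differ and zero otherwise. SBM holds. Suppose that \eqref{representation} holds with $c$ in place of $3$. If $i$ is not last in $\sigma$, then $y_i$ can be made zero by changing a treatment on which $y_i^\sigma$ does not depend, so $y_i^\sigma\equiv0$. Thus, $y_i\le cy_i/3$, and $c\ge3$.
\end{proof}

The researcher never needs to compute the recursive systems. Their existence is enough to control the error of ordinary estimators.

\section{Independence}\label{independence}

I first consider experiments in which individuals are randomized separately.

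\begin{IA}[Independent assignment]
The treatments $z_1,\dots,z_n$ are independent, with known probabilities $p_i(t)=P(z_i=t)>0$.
\end{IA}

For a treatment $t$, define
\[
S_t=\sum_i\one\{z_i=t\}\,y_i(z),\qquad M_t=\sum_ip_i(t)\,y_i(t,z_{-i}).
\]
The total $S_t$ is observed. When everyone has the same probability $p(t)$, $M_t$ equals $np(t)\mu(t)$.

\begin{proposition}\label{chernoff}
Assume that SBM and IA hold. Then, for every $t\in T$ and $\lambda\in\mathbb R$,
\begin{equation}\label{chernoffbound}
\E\exp\left\{\frac{\lambda S_t-(e^\lambda-1)M_t}{3}\right\}\le1.
\end{equation}
Under SPM, the same holds with $1-y_i$ in place of $y_i$. If $3$ is replaced by any smaller positive constant, the inequality can fail, already for $T=\{0,1\}^2$.
\end{proposition}

\begin{proof}[Proof of proposition \ref{chernoff}]
Fix $\sigma$ and reveal the treatments in that order. Let $\mathcal F_i$ be generated by the treatments of $i$'s predecessors. Then, $\beta_i=y_i^\sigma(t,z_{-i})/3$ is $\mathcal F_i$--measurable and lies in $[0,1]$. By convexity,
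\begin{equation}\label{onestep}
\E\left[e^{\lambda\beta_i\one\{z_i=t\}}\mid\mathcal F_i\right]=1+p_i(t)(e^{\lambda\beta_i}-1)\le\exp\left\{p_i(t)\beta_i(e^\lambda-1)\right\}.
\end{equation}
Iterating gives $\E[e^{L_\sigma}]\le1$, where $L_\sigma=\sum_i\beta_i[\lambda\one\{z_i=t\}-(e^\lambda-1)p_i(t)]$. By \eqref{representation}, $\E_\sigma[L_\sigma]$ is the exponent in \eqref{chernoffbound}. The result follows from Jensen's inequality, $e^{\E_\sigma[L_\sigma]}\le\E_\sigma[e^{L_\sigma}]$.

For sharpness, let $n=3$ and $t=(1,0)$. Let $y_i(x)=x_{i+1}^1(1-x_{i+2}^2)$, where subscripts are taken modulo $3$ and superscripts denote the two components of a treatment. SBM holds. Assign $(1,0)$ with probability $\varepsilon$ and $(0,1)$ otherwise. Then, $(S_t,M_t)$ equals $(3,3\varepsilon)$ if everyone receives $t$, $(0,\varepsilon)$ if exactly two people do, and $(0,0)$ otherwise. With $c$ in place of $3$, the expectation in \eqref{chernoffbound} is
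\[
1+\varepsilon^3\left[e^{3\lambda/c}-1-\frac3c(e^\lambda-1)\right]+O(\varepsilon^4).
\]
The bracket is positive when $c<3$ and $\lambda\ne0$, so the inequality fails for small $\varepsilon$. By continuity, it still fails when the other two treatments have small positive probabilities.
\end{proof}

Without the factor $3$, \eqref{chernoffbound} is the classical Chernoff bound for an experiment with no interference. Suppose that $p_i(t)=p$ for all $i$, and fix $\lambda>0$ in advance. Markov's inequality, applied at $\lambda$ and $-\lambda$, shows that under SBM
\begin{equation}\label{interval}
\frac{\lambda S_t-3\log(2/\alpha)}{np\,(e^\lambda-1)}\le\mu(t)\le\frac{\lambda S_t+3\log(2/\alpha)}{np\,(1-e^{-\lambda})}
\end{equation}
with probability at least $1-\alpha$. For $\lambda$ of order $n^{-1/2}$, the width is $O(n^{-1/2})$.

The next result handles general contrasts. Given fixed weights $w_i(t)$, define
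\[
\theta=\sum_i\sum_{t\in T}w_i(t)\,y_i(t,z_{-i}),\qquad
\hat\theta=\sum_i\left[\frac{w_i(z_i)}{p_i(z_i)}\left(y_i(z)-\frac12\right)+\frac12\sum_{t\in T}w_i(t)\right].
\]
Thus, $\hat\theta$ is the Horvitz--Thompson estimator with outcomes centered at $1/2$.

\begin{proposition}\label{hoeffding}
Assume that IA holds, and that either SPM or SBM holds. Let $\kappa_i=\sum_t|w_i(t)|/p_i(t)$. Then, for every $u>0$,
\[
P\left(|\hat\theta-\theta|\ge u\right)\le2\exp\left\{-\frac{8u^2}{9\sum_i\kappa_i^2}\right\}.
\]
\end{proposition}

This and the remaining proofs are in the appendix. Without interference, Hoeffding's inequality gives the same bound with $1$ in place of $9$. Proposition \ref{hoeffding} covers direct effects, subgroup effects, and policy interactions such as $\mu(1,1)-\mu(1,0)-\mu(0,1)+\mu(0,0)$.

Two further conclusions are available if each $y_i$ is supermodular on all of $T^n$. First, for each $j$, fix any group of people in advance and replace $y_j$ by that group's average response. SPM still holds, so the results apply to the average spillover from a person's treatment onto his or her group. The groups need not match the true network. Second, for $t_2<t_1$, the difference $y_i(t_1,x_{-i})-y_i(t_2,x_{-i})$ increases with $x_{-i}$. A lower confidence bound for $\mu(t_1)-\mu(t_2)$ is therefore also one for the direct effect when everyone else receives the top treatment.

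\section{The Price of Interference}\label{price}

I now let $T=\{0,1\}$ and ask exactly how much precision is lost. The benchmark design uses independent fair coins, and the benchmark estimator is
\[
\hat\tau=\frac1n\sum_i\chi_i\left(2y_i(z)-1\right).
\]
Let $R_n=\inf\sup\E[(\tilde\tau-\tau)^2]$ be the minimax risk. The infimum is over all designs and all estimators $\tilde\tau$, and the supremum is over all responses satisfying SPM. The value is the same under SBM.

\begin{proposition}\label{minimax}
Let $T=\{0,1\}$. Under fair coins and either SPM or SBM,
\begin{equation}\label{mse}
\E\left[(\hat\tau-\tau)^2\right]\le\frac3n,
\end{equation}
and equality can hold whenever $n$ is divisible by $3$. Moreover, $\lim_{n\to\infty}nR_n=3$.
\end{proposition}

Without interference, the corresponding limit is $1$ \citep{sudijono}. Tripling the sample therefore compensates, to first order, for supermodular spillovers on an arbitrary network. The worst case is not a dense network. It consists of disjoint triples $\{i,j,k\}$ with
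\begin{equation}\label{triples}
y_i(x)=\one\{x_j=x_k\}.
\end{equation}
Here, $\tau=0$ and $\hat\tau=(3/n)\sum\chi_i\chi_j\chi_k$, where the sum is over triples. This gives equality in \eqref{mse}. That nothing is worse follows from a sharp bound on the total sensitivity of a submodular function. Write $\Delta_jf(x)=f(1,x_{-j})-f(0,x_{-j})$.

\begin{lemma}\label{influence}
If $f:\{0,1\}^m\to[0,1]$ is submodular and $z$ is uniform on $\{0,1\}^m$, then $\sum_j\E[(\Delta_jf(z))^2]\le2$.
\end{lemma}

The estimation error need not be asymptotically normal, since one influential person's treatment can change its variance. Normal critical values are nonetheless valid:

\begin{proposition}\label{normal}
Let $T=\{0,1\}$, assign treatments by fair coins, and let $\Phi$ be the standard normal distribution function. Then, for every $c>0$,
\[
\lim_{n\to\infty}\ \sup\ P\left(|\hat\tau-\tau|>c\sqrt{3/n}\right)=2\left[1-\Phi(c)\right],
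\]
where the supremum is over all responses satisfying SPM, or over all those satisfying SBM.
\end{proposition}

\section{Dependent Assignment}\label{dependent}

Many experiments fix the number $n_t$ of people who receive each treatment $t$ and draw the profile uniformly subject to these totals. Section \ref{shape} showed that monotonicity does not identify the direct effect under this design. Complementarity does:

\begin{proposition}\label{complete}
Assume complete randomization with $n_t\ge1$, and that either SPM or SBM holds. Let $\bar y_t$ be the mean observed outcome among those who receive $t$. Then, for every $u>0$,
\[
P\left(|\bar y_t-\mu(t)|\ge u\right)\le2\exp\left\{-\frac{2n_t^2u^2}{27n}\right\}.
\]
\end{proposition}

Treatments may also be dependent in less regular ways, for example because take--up is itself subject to social influence. The following assumption places no limit on the range or form of this dependence:

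\begin{CO}[Conditional overlap]
There is an $\eta>0$ such that $P(z_i=t\mid z_{-i})\ge\eta$ almost surely, for all $i$ and $t$.
\end{CO}

\begin{proposition}\label{overlap}
Assume that the design is known and satisfies CO, and that SBM holds. Then, for every $t\in T$, there is an estimator $\tilde\mu(t)$, depending only on the design and the data, such that
\begin{equation}\label{cuberoot}
\left(\E\left[(\tilde\mu(t)-\mu(t))^2\right]\right)^{1/2}\le2\left(n\eta^2\right)^{-1/3}.
\end{equation}
The same is true under SPM. Conversely, let $T=\{0,1\}$ and $\eta\in(0,1/2)$. There are $c_\eta>0$ and, for every large $n$, a design satisfying CO under which every estimator of $\tau$ has worst--case root mean squared error at least $c_\eta n^{-1/3}$. This holds even if responses are known to be linear in $x$.
\end{proposition}

With non--experimental data, the distribution of $z$ is unknown and may depend on the response functions. Limits on the degree of selection then give bounds, which I do not claim to be sharp:

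\begin{corollary}\label{selection}
Assume that SBM holds and that $0<\underline p\le P(z_i=t\mid z_{-i})\le\overline p$ almost surely for all $i$. Then, for each fixed $\lambda>0$, \eqref{interval} holds with probability at least $1-\alpha$ when $p$ is replaced by $\overline p$ in the lower bound and by $\underline p$ in the upper bound.
\end{corollary}

\section{Numerical Illustration}\label{illustration}

Consider a hypothetical experiment with $10{,}000$ people, fair coins, and a binary outcome. Table \ref{tab1} reports the half--widths of 95\% intervals for $\tau$. The first row uses the worst--case variance and Hoeffding's inequality without interference. The second uses propositions \ref{normal} and \ref{hoeffding}.

\begin{table}[ht]
\caption{Half--Widths of 95\% Intervals for the Average Direct Effect}\label{tab1}
\centering
\begin{tabular}{lcc}
\toprule
Assumption & Asymptotic & Finite--sample\\
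\midrule
No interference & 0.020 & 0.027\\
SPM or SBM, unknown network & 0.034 & 0.081\\
\bottomrule
\end{tabular}
\end{table}

The interval \eqref{interval} is narrower when outcomes are rare. Suppose that SBM holds, that $\lambda=0.2$ was chosen in advance, and that $500$ treated people have outcome one. The finite--sample 95\% interval for $\mu(1)$ is then $[0.080,\,0.123]$.

\section{Conclusion}

In this paper, I show that supermodularity and submodularity allow inference on realized direct effects when outcomes are bounded and nothing is known about who affects whom. Proposition \ref{mixture} reduces such interference to recursive interference at the cost of a factor of three. Propositions \ref{chernoff} and \ref{hoeffding} turn this into finite--sample inference under independent assignment. Propositions \ref{minimax} and \ref{normal} give the exact asymptotic cost for a binary treatment. Propositions \ref{complete} and \ref{overlap} extend identification to complete randomization and to all known designs with conditional overlap.

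The analysis has limits. It does not identify the effect of treating everyone rather than no one. It does not cover a response for which some pairs of other people's treatments are complements and other pairs are substitutes. Finally, I do not know the best constant in proposition \ref{hoeffding}; the triples in \eqref{triples} show that $9$ cannot be replaced by anything less than $3$.

\begin{thebibliography}{99}

\bibitem[Bhattacharya and Sen(2024)]{bhattacharya}
Bhattacharya, S. and S. Sen (2024). Causal effect estimation under network interference with mean--field methods. arXiv:2407.19613.

\bibitem[Choi(2017)]{choi17}
Choi, D. (2017). Estimation of monotone treatment effects in network experiments. \textit{Journal of the American Statistical Association} 112, 1147--1155.

\bibitem[Choi(2022)]{choi22}
Choi, D. (2022). Randomization--only inference in experiments with interference. arXiv:2107.00248.

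\bibitem[Feldman and Vondr\'ak(2016)]{feldman}
Feldman, V. and J. Vondr\'ak (2016). Optimal bounds on approximation of submodular and XOS functions by juntas. \textit{SIAM Journal on Computing} 45, 1129--1170.

\bibitem[Hart and Mas-Colell(1989)]{hart}
Hart, S. and A. Mas-Colell (1989). Potential, value, and consistency. \textit{Econometrica} 57, 589--614.

\bibitem[Hoeffding(1963)]{hoeffding}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \textit{Journal of the American Statistical Association} 58, 13--30.

\bibitem[Hull(2026)]{hull}
Hull, P. (2026). Robust experimental design and estimation with bounded potential outcomes. arXiv:2608.09812.

\bibitem[Janson(2004)]{janson}
Janson, S. (2004). Large deviations for sums of partly dependent random variables. \textit{Random Structures and Algorithms} 24, 234--248.

\bibitem[Kandiros et~al.(2026)]{kandiros}
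Kandiros, V., C. Harshaw and F. S\"avje (2026). A design--based minimax theory for network experiments. arXiv:2608.04909.

\bibitem[Karwa and Airoldi(2026)]{karwa}
Karwa, V. and E. M. Airoldi (2026). Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.

\bibitem[Kempe et~al.(2003)]{kempe}
Kempe, D., J. Kleinberg and \'E. Tardos (2003). Maximizing the spread of influence through a social network. \textit{Proceedings of the Ninth ACM SIGKDD Conference}, 137--146.

\bibitem[Lazzati(2015)]{lazzati}
Lazzati, N. (2015). Treatment response with social interactions: Partial identification via monotone comparative statics. \textit{Quantitative Economics} 6, 49--83.

\bibitem[Leung(2022)]{leung}
Leung, M. P. (2022). Causal inference under approximate neighborhood interference. \textit{Econometrica} 90, 267--293.

\bibitem[Li and Wager(2022)]{liwager}
Li, S. and S. Wager (2022). Random graph asymptotics for treatment effect estimation under network interference. \textit{Annals of Statistics} 50, 2334--2358.

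\bibitem[Manski(1997)]{manski97}
Manski, C. F. (1997). Monotone treatment response. \textit{Econometrica} 65, 1311--1334.

\bibitem[Manski(2013)]{manski13}
Manski, C. F. (2013). Identification of treatment response with social interactions. \textit{Econometrics Journal} 16, S1--S23.

\bibitem[Ross(2011)]{ross}
Ross, N. (2011). Fundamentals of Stein's method. \textit{Probability Surveys} 8, 210--293.

\bibitem[S\"avje et~al.(2021)]{savje}
S\"avje, F., P. M. Aronow and M. G. Hudgens (2021). Average treatment effects in the presence of unknown interference. \textit{Annals of Statistics} 49, 673--701.

\bibitem[Sudijono et~al.(2026)]{sudijono}
Sudijono, T., E. Dobriban and E. Tchetgen Tchetgen (2026). Sharp minimax theory for randomized experiments. arXiv:2608.13822.

\bibitem[Twinam(2017)]{twinam}
Twinam, T. (2017). Complementarity and identification. \textit{Econometric Theory} 33, 1154--1185. arXiv:1406.0706.

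\bibitem[Vondr\'ak(2010)]{vondrak}
Vondr\'ak, J. (2010). A note on concentration of submodular functions. arXiv:1005.2791.

\end{thebibliography}

\section{Appendix: Proofs}

In proving upper bounds I assume SBM. The SPM case follows by replacing $y_i$ with $1-y_i$. Given an ordering, $\mathcal F_i$ is generated by the treatments of $i$'s predecessors. I use Hoeffding's lemma: a mean--zero variable $X$ confined to an interval of length $r$ satisfies $\E[e^{\lambda X}]\le e^{\lambda^2r^2/8}$.

\begin{proof}[Proof of proposition \ref{hoeffding}]
Fix $\sigma$, put $\beta_i(t)=y_i^\sigma(t,z_{-i})-1/2$, and define
\[
X_i=\frac{w_i(z_i)\beta_i(z_i)}{p_i(z_i)}-\sum_tw_i(t)\beta_i(t),\qquad r_i=\sum_t\frac{|w_i(t)\beta_i(t)|}{p_i(t)}.
\]
Both $\beta_i(t)$ and $r_i$ are $\mathcal F_i$--measurable. Given $\mathcal F_i$, the variable $X_i$ has mean zero and lies in an interval of length $r_i$. Iterating Hoeffding's lemma gives
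\[
\E\exp\left\{\lambda\sum_iX_i-\frac{\lambda^2}{8}\sum_ir_i^2\right\}\le1.
\]
Now fix $z$ and average the exponent over $\sigma$. By \eqref{representation}, $\E_\sigma[\sum_iX_i]=\hat\theta-\theta$. Also, with $y=y_i(t,z_{-i})$,
\[
\E_\sigma\left[\beta_i(t)^2\right]\le3y^2-y+\frac14\le\frac94,
\]
so Minkowski's inequality gives $\E_\sigma[r_i^2]\le9\kappa_i^2/4$. By Jensen's inequality,
\[
\E\left[e^{\lambda(\hat\theta-\theta)}\right]\le\exp\left\{\frac{9\lambda^2}{32}\sum_i\kappa_i^2\right\}\qquad\text{for all }\lambda\in\mathbb R.
\]
Markov's inequality with the optimal $\lambda$ of each sign completes the proof.
\end{proof}

\begin{proof}[Proof of lemma \ref{influence}]
Let $Q(f)=\sum_j\E[(\Delta_jf)_+^2]$ and $r=1-f(0,\dots,0)$. I show that $Q(f)\le r$. Applying this to $f$ and to the submodular function $x\mapsto f(1-x_1,\dots,1-x_m)$ bounds the positive and negative parts by one each, which proves the lemma.

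Submodularity means that each $\Delta_jf$ is decreasing, so $(\Delta_jf)_+\le r$. Starting from any $x$, switch off, one at a time, the coordinates with $x_j=1$ and $\Delta_jf(x)>0$. Each switch lowers $f$ by at least $\Delta_jf(x)$. Thus, $\sum_jx_j(\Delta_jf(x))_+\le f(x)$. Since $\Delta_jf(z)$ is independent of $z_j$, it follows that
\begin{equation}\label{crude}
Q(f)\le r\sum_j\E\left[(\Delta_jf)_+\right]\le2r\E[f].
\end{equation}

Now use induction on $m$; the case $m=0$ is immediate. Let $f_0$ and $f_1$ be the restrictions of $f$ to $x_m=0$ and $x_m=1$, and let $\delta=\Delta_mf(0,\dots,0)$. Then, $f_1-f_0\le\delta\le r$ and
\[
Q(f)=\tfrac12Q(f_0)+\tfrac12Q(f_1)+\E\left[(f_1-f_0)_+^2\right].
\]
If $\delta\le0$, the last term vanishes, and $Q(f_1)\le Q(f_0)\le r$ by submodularity and induction. If $\delta>0$, let $a=\E[f_0]$. Induction and \eqref{crude} give $Q(f_0)\le\min\{r,2ra\}$ and $Q(f_1)\le r-\delta$. In addition, $(f_1-f_0)_+^2\le\delta(1-f_0)$. Therefore,
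\[
Q(f)\le r\min\{\tfrac12,a\}+\tfrac12(r-\delta)+\delta(1-a).
\]
Because $0<\delta\le r$, the right side is largest at $a=1/2$, where it equals $r$.
\end{proof}

\begin{proof}[Proof of proposition \ref{minimax}]
\textit{Upper bound.} Put $g_i=y_i(1,z_{-i})+y_i(0,z_{-i})-1$. Then,
\[
n(\hat\tau-\tau)=W:=\sum_i\chi_ig_i.
\]
Under fair coins, the products $\chi_C=\prod_{j\in C}\chi_j$ form an orthonormal basis. For $g=\sum_C\widehat g(C)\chi_C$, define
\[
\|g\|_*^2=\sum_C(1+|C|)\,\widehat g(C)^2=\E[g^2]+\frac14\sum_j\E\left[(\Delta_jg)^2\right].
\]
For any functions $g_i$ such that $g_i$ does not depend on $z_i$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{energy}
\E\Big[\Big(\sum_i\chi_ig_i\Big)^2\Big]=\sum_C\Big(\sum_{i\in C}\widehat g_i(C\setminus i)\Big)^2\le\sum_i\|g_i\|_*^2.
\end{equation}
In our case, $(g_i+1)/2$ is submodular with values in $[0,1]$. Lemma \ref{influence} gives $\|g_i\|_*^2\le1+2$, which proves \eqref{mse}. The case of equality was given in \eqref{triples}.

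\textit{The prior for the lower bound.} Fix $\varepsilon\in(0,1/2)$. Choose $m$ with $m/n\to\varepsilon$ and with $n'=n-m$ divisible by $3$. Permute the individuals uniformly at random. Call the first $m$ \textit{isolated}, and divide the rest into consecutive triples with responses \eqref{triples}. Draw $\vartheta_0$ and $\vartheta_1$ independently and uniformly from $[0,1]$. Isolated individuals respond only to their own treatment, and their outcomes $y_i(t)$ are conditionally independent Bernoulli$(\vartheta_t)$ variables. SPM always holds.

The design, and any randomization used by the estimator, are independent of this draw. It therefore suffices to show that, uniformly over fixed profiles $z$, the Bayes risk for estimating $n\tau$ is at least $3n'-o(n)$. Letting $\varepsilon\to0$ then finishes the proof.

Fix $z$, and let $p$ be its treated share. Let $m_t$ be the number of isolated individuals with treatment $t$. Among those with treatment $t$ and observed outcome one, let $V_t$ count the isolated individuals and $N_t$ the members of triples. Given $m_1$, the vector $V=(V_0,V_1)$ is uniform on the box $\{0,\dots,m_0\}\times\{0,\dots,m_1\}$ and is independent of $N=(N_0,N_1)$. Revealing extra information can only lower the Bayes risk.

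\textit{Unbalanced profiles.} Suppose that $p\le\varepsilon/40$; the case $1-p\le\varepsilon/40$ is symmetric. Reveal the permutation and all untreated outcomes $y_i(0)$ of isolated individuals. The unknown part of $n\tau$ is a sum of $m_0$ unobserved Bernoulli$(\vartheta_1)$ variables. The expected posterior variance of $\vartheta_1$ is $1/(6(m_1+2))$. Since $\E[m_1]=mp$, Jensen's inequality bounds the Bayes risk below by
\[
\E\left[\frac{(m-m_1)^2}{6(m_1+2)}\right]\ge\frac{m^2(1-p)^2}{6(mp+2)}.
\]
This decreases in $p$, and at $p=\varepsilon/40$ it exceeds $6n$ for large $n$.

\textit{Other profiles.} Suppose that $p\in[\varepsilon/40,1-\varepsilon/40]$. Reveal $m_1$. With probability $1-o(1)$, $|m_1-mp|\le n^{2/3}$. Condition on any such value; all estimates below are uniform in it and in $z$. Let $q=p+o(1)$ be the treated share among members of triples.

Relabelings that preserve $z$ leave the prior, $m_1$ and $\tau$ unchanged. Hence the posterior mean of $\tau$ depends on the observed outcomes only through the counts $V+N$. Members of triples have no direct effect, and the posterior mean of $\vartheta_t$ given $V$ is $(V_t+1)/(m_t+2)$. Up to a constant, $\E[n\tau\mid V,N]$ is therefore
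\[
\ell(V)=\alpha_1V_1-\alpha_0V_0,\qquad\alpha_t=\frac{m+2}{m_t+2}.
\]
It follows that the Bayes risk is at least $\inf_d\E[(d(V+N)-\ell(V))^2]$.

Let $G$ be the set of integer points within $n^{2/3}$ of $\E[N]$ in each coordinate. The sides of the box have order $n$. So the number of $s\in\mathbb Z^2$ for which $s-G$ lies inside the box is $1-o(1)$ times the size of the box. For each such $s$, the event $V+N=s$ contributes at least
\[
\frac{\E\left[(d(s)-\ell(s)+\ell(N))^2\,\one\{N\in G\}\right]}{(m_0+1)(m_1+1)}
\]
to the risk of $d$. The Bayes risk is thus at least
\begin{equation}\label{flat}
(1-o(1))\min_{c\in\mathbb R}\E\left[(\ell(N)-c)^2\,\one\{N\in G\}\right].
\end{equation}
The treatments in the triples form a uniformly random arrangement of $qn'$ ones and $(1-q)n'$ zeros. Swapping two positions changes $N_t$ by at most $6$. The Azuma--Hoeffding inequality, applied as the positions are revealed, gives $P(|N_t-\E[N_t]|\ge u)\le2e^{-u^2/(72n)}$. Hence $\Var(N_t)=O(n)$. Since $\ell(N)=O(n)$, it also follows that the minimum in \eqref{flat} is $\Var(\ell(N))-o(1)$.

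It remains to compute this variance. We have $\alpha_1=1/q+o(1)$ and $\alpha_0=1/(1-q)+o(1)$, and dropping the $o(1)$ terms changes the variance by $o(n)$. Index the positions in the triples by $1,\dots,n'$. Let $u_i$ be the treatment in position $i$ minus $q$, and let $v=q(1-q)$. In a triple $\{i,j,k\}$, the outcome of $i$ equals $1-2v+(2q-1)(u_j+u_k)+2u_ju_k$, and it enters $\ell(N)$ with weight $u_i/v$. Because $\sum_iu_i=0$, $\ell(N)$ becomes the sum over triples of
\[
\varphi=\frac{2(2q-1)(u_iu_j+u_iu_k+u_ju_k)+6u_iu_ju_k}{v}.
\]
Three positions are asymptotically independent, and $(2q-1)^2=1-4v$, so
\[
\Var(\varphi)=12(1-4v)+36v+o(1)=12(1-v)+o(1)\ge9-o(1).
\]
For the covariances, let $c_k=\E[u_1\cdots u_k]$. Multiply $\sum_iu_i=0$ by $u_1\cdots u_k$ and use $u_i^2=v+(1-2q)u_i$ to obtain
\[
(n'-k)c_{k+1}=-k\left[vc_{k-1}+(1-2q)c_k\right].
\]
Starting from $c_0=1$ and $c_1=0$, this gives $c_2=O(n^{-1})$ and $c_3,\dots,c_6=O(n^{-2})$. Distinct triples therefore have covariance $O(n^{-2})$. There are $n'/3$ triples, so $\Var(\ell(N))\ge3n'-o(n)$, as required.
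\end{proof}

\begin{proof}[Proof of proposition \ref{normal}]
The triples \eqref{triples}, with constant responses for any leftover individuals, give the lower bound by the central limit theorem. The upper bound uses two published results.
\begin{enumerate}
\item[(a)] For $\gamma\in(0,1/2)$, every submodular $f:\{0,1\}^m\to[0,1]$ is within $\gamma$, in $L^2$ under the uniform distribution, of a function of $O(\gamma^{-2}\log(1/\gamma))$ coordinates \citep[Theorem 1.1]{feldman}.
\item[(b)] Consider a sum, with variance $s^2>0$, of at most $n$ mean--zero variables bounded by one. Suppose that they have a dependency graph whose closed neighborhoods have size at most $D$. Then, the Wasserstein distance from the standardized sum to the standard normal is at most $D^2n/s^3+3D^{3/2}\sqrt n/s^2$ \citep[section 3.2]{ross}.
\end{enumerate}

I first strengthen (a) to the norm $\|\cdot\|_*$. Let $U_0,\dots,U_m$ be independent and uniform on $[0,1]$, and put $A=\{j\ge1:U_j<U_0\}$. By lemma \ref{prefix},
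\[
\widehat f(C)=\E_U\left[\widehat b_A(C)\,\one\{C\subseteq A\}\right].
\]
For $\delta\in(0,1)$, the events $\{C\subseteq A\}$ and $\{C\subseteq A,\ U_0\le1-\delta\}$ have probabilities $1/(1+|C|)$ and $(1-\delta)^{1+|C|}/(1+|C|)$. Splitting the expectation at $U_0=1-\delta$ and applying the Cauchy--Schwarz inequality to each part gives
\[
(1+|C|)\widehat f(C)^2\le2\E_U\left[\widehat b_A(C)^2\one\{U_0>1-\delta\}\right]+2(1-\delta)^{1+|C|}\E_U\left[\widehat b_A(C)^2\right].
\]
Since $\sum_C\widehat b_A(C)^2\le9$, the sum of the left side over $|C|>d$ is at most $18\delta+18(1-\delta)^d$. For any set $J$ of coordinates, the function $f_J=\E[f\mid z_J]$ therefore satisfies
\[
\|f-f_J\|_*^2\le(1+d)\E\left[(f-f_J)^2\right]+18\delta+18(1-\delta)^d.
\]
Choose $\delta$, then $d$, and then $\gamma$ in (a). This shows that, for every $\varepsilon>0$, there is a $k$ depending only on $\varepsilon$ such that $\|f-f_J\|_*\le\varepsilon$ for some $J$ with $|J|\le k$.

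Apply this to $(g_i+1)/2$, with $g_i$ and $W$ as in the previous proof. We obtain sets $J_i\not\ni i$ of size at most $k$ such that $g_i'=\E[g_i\mid z_{J_i}]$ satisfies $\|g_i-g_i'\|_*\le2\varepsilon$. Let $H$ be the set of individuals who belong to more than $n^{1/10}$ of the sets $J_i$, so that $|H|\le kn^{9/10}$. Put $W'=\sum_{i\notin H}\chi_ig_i'$. By \eqref{energy},
\begin{equation}\label{approx}
\E\left[(W-W')^2\right]\le4\varepsilon^2n+3|H|.
\end{equation}

Condition on $z_H$. The summands of $W'$ have mean zero and are bounded by one. Each shares a remaining coin with at most $D=(k+1)(n^{1/10}+1)$ summands. Averaging over coordinates and fixing coordinates both preserve submodularity, so lemma \ref{influence} and \eqref{energy} show that the conditional variance $s^2$ is at most $3n$. If $s^2\ge n^{9/10}$, the bound in (b) is $O(n^{-3/20})$. If $s^2<n^{9/10}$, Chebyshev's inequality applies. In either case, for each $c'>0$,
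\[
P\left(|W'|>c'\sqrt{3n}\mid z_H\right)\le2\left[1-\Phi(c')\right]+o(1),
\]
uniformly in $z_H$ and in the responses. For $\varepsilon<c^2$, take $c'=c-\sqrt\varepsilon$ and use \eqref{approx} to get
\[
P\left(|W|>c\sqrt{3n}\right)\le2\left[1-\Phi(c-\sqrt\varepsilon)\right]+\frac{4\varepsilon}3+o(1).
\]
Let $n\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of proposition \ref{complete}]
Say that $X$ has scale $s$ if $\E[e^{\lambda X}]\le e^{\lambda^2s^2/2}$ for all $\lambda$. Integrating over a normally distributed $\lambda$ with mean zero and variance $3/(4s^2)$ gives $\E[e^{3X^2/(8s^2)}]\le2$. Thus, the Orlicz norm $\|X\|_\psi=\inf\{c>0:\E[e^{X^2/c^2}]\le2\}$ is at most $s\sqrt{8/3}$.

Let $p=n_t/n$ and $\beta_i=y_i^\sigma(t,z_{-i})-3/2$, so that $|\beta_i|\le3/2$. Let $\pi_i=P(z_i=t\mid\mathcal F_i)$, which is the share of treatment $t$ among $i$ and $i$'s successors. Since $\sum_i(\one\{z_i=t\}-p)=0$, proposition \ref{mixture} gives
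\[
n_t\left(\bar y_t-\mu(t)\right)=\E_\sigma\Big[\sum_i\left(\one\{z_i=t\}-\pi_i\right)\beta_i+\sum_i(\pi_i-p)\beta_i\Big].
\]
Fix $\sigma$. The first sum is a martingale, and it has scale $3\sqrt n/4$ by Hoeffding's lemma. If $i$ is $r$th from the end, then $\pi_i$ is the mean of $r$ draws without replacement. Expectations of convex functions of such a mean are no larger than under sampling with replacement \citep[Theorem 4]{hoeffding}, so $\pi_i-p$ has scale $1/(2\sqrt r)$. By the triangle inequality,
\[
\left\|n_t(\bar y_t-\mu(t))\right\|_\psi\le\sqrt{\frac83}\left(\frac34\sqrt n+\frac32\sum_{r=1}^n\frac1{2\sqrt r}\right)\le\sqrt{\frac{27n}2}.
\]
Markov's inequality yields the result.
\end{proof}

\begin{proof}[Proof of proposition \ref{overlap}]
\textit{Upper bound.} Order the individuals by independent uniform variables $U_1,\dots,U_n$, drawn independently of $z$. Let $A_i=\{j:U_j<U_i\}$. For fixed $U$, let $\pi_i=P(z_i=t\mid z_{A_i})$, which is at least $\eta$ by CO. Put $\delta=(\eta/n)^{1/3}$ and $I_i=\one\{U_i>1-\delta\}$. Define
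\[
\tilde\mu(t)=\frac1{n\delta}\sum_i\E_U\left[\frac{I_i}{\pi_i}\right]\one\{z_i=t\}\,y_i(z).
\]
Let $\xi_i=\one\{z_i=t\}/\pi_i-1$, and let $h_i=h_{A_i}(z_{-i})$ be the minimum in lemma \ref{prefix} for $f=y_i(t,\cdot)$. Then,
\[
\tilde\mu(t)-\mu(t)=\frac1{n\delta}\E_U\Big[\sum_iI_i\xi_ih_i\Big]+\frac1{n\delta}\E_U\Big[\sum_iI_i\xi_i\left(y_i(t,z_{-i})-h_i\right)\Big].
\]
Given $U$, the terms $I_i\xi_ih_i$ are martingale differences with second moments at most $I_i/\eta$. By Jensen's inequality, the first part has $L^2$ norm at most $(n\delta\eta)^{-1/2}$.

For the second part, fix $z$ and let $F(u)=\E_U[h_i\mid U_i=u]$. Given $U_i=u$, the set $A_i$ contains each other individual independently with probability $u$. Thus, $F$ is a polynomial with $F(1)=y_i(t,z_{-i})$. Differentiating and using \eqref{selfbound},
\[
uF'(u)=\E_U\Big[\sum_{j\in A_i}\left(h_{A_i}-h_{A_i\setminus j}\right)\Bigm|U_i=u\Big]\le2F(u).
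\]
So $F(u)/u^2$ is nonincreasing, and $F(1)-F(u)\le1-u^2\le2(1-u)$. Since $h_i\le y_i(t,z_{-i})$ and $|\xi_i|\le1/\eta$, the second part is at most
\[
\frac1{\delta\eta}\int_{1-\delta}^12(1-u)\,du=\frac\delta\eta
\]
in absolute value. Each of the two bounds equals $(n\eta^2)^{-1/3}$, which proves \eqref{cuberoot}.

\textit{Lower bound.} Let $\rho=\eta/(1-\eta)<1$, and let $k$ be the least even integer with $k\ge n^{1/3}$. Form $\lfloor n/k\rfloor$ blocks of size $k$. Give any leftover individuals fair coins and constant responses. For a block $B$, let $s_B(x)=\sum_{j\in B}x_j-k/2$. Assign blocks independently, with probabilities proportional to $\rho^{|s_B|}$. Changing one treatment changes $|s_B|$ by one, so CO holds. Moreover, $P(s_B=r)\le\rho^{|r|}P(s_B=0)$, so $\E[s_B^2]\le C_\rho:=2\sum_{r\ge1}r^2\rho^r$.

For $a\in(0,1/2]$, define two priors by giving each $i\in B$ the linear response
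\[
y_i^\pm(x)=\frac12+\gamma_B\pm\frac{a\,s_B(x)}k.
\]
Here, the $\gamma_B$ are independent with density $4\cos^2(2\pi\gamma)$ on $[-1/4,1/4]$. These responses lie in $[0,1]$. Their direct effects are $\pm\tau_n$, where $\tau_n\ge a/(2k)$ for large $n$.

The square root of this density has a derivative with squared $L^2$ norm $4\pi^2$. Shifting the density by $d$ therefore moves its square root by at most $2\pi|d|$ in $L^2$. Given $z$, the two priors differ by the shift $2as_B(z)/k$ in the common outcome of block $B$. Squared Hellinger distance is subadditive over independent blocks. Averaging over $z$, the squared Hellinger distance between the two distributions of the data is at most
\[
\frac{16\pi^2a^2C_\rho\,n}{k^3}\le16\pi^2a^2C_\rho.
\]
Choose $a$, depending only on $\eta$, so that this is at most $1/4$. The total variation distance is then at most $1/2$. Since $(d-\tau_n)^2+(d+\tau_n)^2\ge2\tau_n^2$ for every $d$, any estimator has average risk at least $\tau_n^2/2$ under the two priors. As $k=O(n^{1/3})$, the result follows.
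\end{proof}

\begin{proof}[Proof of corollary \ref{selection}]
For every ordering, $P(z_i=t\mid\mathcal F_i)$ lies in $[\underline p,\overline p]$. The upper bound in \eqref{onestep} therefore holds with $\overline p$ in place of $p_i(t)$ when $\lambda>0$, and with $\underline p$ when $\lambda<0$. The rest of the proof of \eqref{chernoffbound} and the derivation of \eqref{interval} are unchanged.
\end{proof}

\end{document}
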